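\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{dfnt}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Causal Identifiability of a Mixture of Additive Noise Models:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal inference with a finite mixture of additive noise models rests on a theorem of Hu et al.\ (2018): if the joint law also admits a mixture of $\tilde C$ such models in the anticausal direction, then the log-density of the cause satisfies $\tilde C$ third-order differential equations. We prove this theorem in a few lines. Each equation says that a $2\times2$ matrix with proportional columns has determinant zero. The proof uses no lemma and never expands the forward mixture. It also avoids an unproved step of the original argument, which asserts that the data of each backward mechanism form a forward mixture with constant weights. Whenever that step is valid, our equations are the original ones with misprints corrected. An explicit example shows that the step can fail, and the constant-weight equations with it. Finally, an equally short dimension count gives $\tilde C$ equations in which the backward model enters only through finitely many constants.
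\end{abstract}

\section{Introduction}

The joint law of two random variables can reveal which one is the cause only if the admissible mechanisms are restricted. A standard restriction is the additive noise model (ANM), $Y=f(X)+\epsilon$ with $\epsilon$ independent of $X$. Hoyer et al.\ \citep{hoyer} showed that a second ANM from $Y$ to $X$ forces $\log p_X$ to solve a third-order ordinary differential equation (ODE). The exceptional cases were classified in \citep{zhang} (see also \citep{peters}), and the ODE was later rederived from a continuity equation in \citep{xi}.

Data pooled from several sources call for several mechanisms. Hu, Chen, Partovi Nia, Chan and Geng \citep{hu} introduced the ANM Mixture Model (ANM-MM) for this setting. Their main theorem states that a backward ANM-MM with $\tilde C$ mechanisms forces $\tilde C$ ODEs. Their proof has two stages. A lemma handles $\tilde C=1$ by expanding the derivatives of the logarithm of the forward mixture up to order three. The data are then split into one block per backward mechanism, each block is asserted to be a forward ANM-MM again, and the lemma is applied to every block. Liu et al.\ \citep{liu} use a similar expansion for a related hybrid model. We know of no other proof of the theorem.

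We address two questions: 1) \textit{proof:} how much of this argument is needed? 2) \textit{scope:} how strongly does a backward mixture constrain the forward model? For the first, both the lemma and the assertion about blocks can be dropped. It suffices to write the density of one block in two ways and take a determinant. The proportionality that makes the determinant vanish is the observation of \citep{hoyer}. Our simplification is to apply it directly to a block, about whose forward structure nothing has to be known. For the second, we show that the coefficients, which \citep{hu} defines only by analogy with the lemma, cannot always be taken from a forward mixture with constant weights. Under that reading the theorem is false. We then give a replacement that holds without any assumption on the blocks.

Section~\ref{sec:model} defines the model, proves the theorem and presents the counterexample. The proof of the theorem lies entirely within Section~\ref{sec:main}. Section~\ref{sec:count} gives the replacement, and Section~\ref{sec:concl} concludes.

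\section{ANM Mixture Model}\label{sec:model}

\subsection{Model definition}

\begin{dfnt}[ANM-MM \citep{hu}]
Real random variables $X$ and $Y$ follow an ANM-MM from $X$ to $Y$ if
\[
Y=f(X;\theta)+\epsilon,
\]
where $X$, $\theta$ and $\epsilon$ are independent, $X$ and $\epsilon$ have densities $p_X$ and $p_\epsilon$, and the law $p_\theta$ of $\theta$ gives positive masses $a_1,\dots,a_C$ to finitely many values $\theta_1,\dots,\theta_C$.
\end{dfnt}

In \citep{hu} the function $f$ is also required to be nonlinear, which we do not need. Write $f_c=f(\cdot\,;\theta_c)$. The joint density is
\begin{equation}\label{eq:fwd}
p(x,y)=p_X(x)\,q(x,y),\qquad q(x,y)=p(y\mid x)=\sum_{c=1}^C a_c\,p_\epsilon(y-f_c(x)).
\end{equation}
A \textit{backward} ANM-MM is an ANM-MM $X=g(Y;\omega)+\tilde\epsilon$ from $Y$ to $X$ with the same joint law. If $\omega$ takes the values $\omega_1,\dots,\omega_{\tilde C}$ with probabilities $b_1,\dots,b_{\tilde C}$, and $g_k=g(\cdot\,;\omega_k)$, then
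\begin{equation}\label{eq:bwd}
p(x,y)=p_Y(y)\sum_{k=1}^{\tilde C} b_k\,p_{\tilde\epsilon}(x-g_k(y)).
\end{equation}
No relation between $C$ and $\tilde C$ is assumed. As in \citep{hoyer}, and implicitly in \citep{hu}, densities are positive, and densities and mechanisms are three times differentiable. Theorem~\ref{thm:main} is local and needs these conditions only near the point considered.

\subsection{Causal inference: the identifiability equations}\label{sec:main}

For one backward mechanism, the coefficients $U,V,G,H$ of \citep{hu} are four partial derivatives of $\log q$. For several, call the event $\omega=\omega_k$ \textit{block $k$}. The part of the forward conditional density that falls in this block is
\[
q_k(x,y)=q(x,y)\,P(\omega=\omega_k\mid X=x,\,Y=y).
\]
The coefficients of block $k$ are the same four derivatives of $L_k=\log q_k$:
\begin{equation}\label{eq:coef}
U^{(k)}=\partial_x\partial_yL_k,\qquad
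V^{(k)}=\partial_x^2L_k,\qquad
G^{(k)}=\partial_x^2\partial_yL_k,\qquad
H^{(k)}=\partial_x^3L_k .
\end{equation}

\begin{thrm}[Theorem 1 of \citep{hu}, with the coefficients specified]\label{thm:main}
Suppose that $X$ and $Y$ follow an ANM-MM from $X$ to $Y$ and admit a backward ANM-MM with $\tilde C$ mechanisms. Put $\xi=\log p_X$. Then
\begin{equation}\label{eq:det}
U^{(k)}\bigl(\xi'''+H^{(k)}\bigr)=G^{(k)}\bigl(\xi''+V^{(k)}\bigr),\qquad k=1,\dots,\tilde C.
\end{equation}
In particular, wherever $U^{(k)}\ne0$,
\begin{equation}\label{eq:ode}
\xi'''-\frac{G^{(k)}}{U^{(k)}}\,\xi''=\frac{G^{(k)}V^{(k)}}{U^{(k)}}-H^{(k)}.
\end{equation}
\end{thrm}

\begin{proof}
By Bayes' rule, $p_Xq_k$ is the $k$th term of \eqref{eq:bwd}. With $\tilde\nu=\log p_{\tilde\epsilon}$, this says
\[
\xi(x)+L_k(x,y)=\tilde\nu(x-g_k(y))+\log\bigl(b_k\,p_Y(y)\bigr).
\]
Applying the four derivatives in \eqref{eq:coef} gives
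\begin{equation}\label{eq:matrix}
\begin{pmatrix}\xi''+V^{(k)} & U^{(k)}\\[2pt] \xi'''+H^{(k)} & G^{(k)}\end{pmatrix}
=
\begin{pmatrix}\tilde\nu'' & -g_k'(y)\,\tilde\nu''\\[2pt] \tilde\nu''' & -g_k'(y)\,\tilde\nu'''\end{pmatrix},
\end{equation}
where $\tilde\nu''$ and $\tilde\nu'''$ are evaluated at $x-g_k(y)$. The columns are proportional, so the determinant is zero. This is \eqref{eq:det}, and division by $U^{(k)}$ gives \eqref{eq:ode}.
\end{proof}

The proof is unchanged if $b_k$ depends on $y$, or if each backward mechanism has its own noise density. We now match the statement with the one printed in \citep{hu}.

\textbf{The denominator.} In \citep{hu} the factor multiplying $\xi''$ is printed as $G/H$. This is a misprint for $G/U$: the next-to-last display in the proof of their Lemma~1 is exactly \eqref{eq:det}.

\textbf{One backward mechanism.} If $\tilde C=1$, then $q_1=q$ and Theorem~\ref{thm:main} is Lemma~1 of \citep{hu}. Supplementary~\ref{app:coef} writes out the coefficients for comparison. The proof does not use those formulas.

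\textbf{Several backward mechanisms.} The argument of \citep{hu} treats each block as a forward ANM-MM with the same $p_X$, $p_\epsilon$ and $f$, and with new constant weights $a_c^{(k)}\ge0$:
\begin{equation}\label{eq:block}
p(x,y\mid\omega=\omega_k)=p_X(x)\sum_{c=1}^C a_c^{(k)}p_\epsilon(y-f_c(x)).
\end{equation}
Whenever this holds, $q_k=b_k\sum_c a_c^{(k)}p_\epsilon(y-f_c(x))$, and the factor $b_k$ disappears in \eqref{eq:coef}. Our coefficients are then those of the lemma with $a_c^{(k)}$ in place of $a_c$. So Theorem~\ref{thm:main} gives precisely the equations of \citep{hu} in every case that their argument covers, and it remains true when \eqref{eq:block} fails.

\subsection{Mechanism weights within a block}

Property \eqref{eq:block} is not proved in \citep{hu}. (A published review \citep{review} raised the related concern that the proof treats the labels as known.) The difficulty is that conditioning on $\omega$ can destroy the independence of $X$ and $\epsilon$. No other argument can rescue the constant-weight equations, as the next example shows.

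\begin{prop}\label{prop:example}
There is a nonlinear forward ANM-MM with $C=1$ that admits a backward ANM-MM with $\tilde C=2$, such that all densities are positive, all densities and mechanisms are real analytic, and \eqref{eq:ode} is false when its coefficients are computed from constant weights. The version with $G/H$ is false as well.
\end{prop}

\begin{proof}
Take
\[
f(x)=\log\cosh x,\qquad p_X(x)\propto(\cosh x)^{-1/2},\qquad p_\epsilon(z)\propto e^{-z/2}\sech z,
\]
and put $g(y)=\arsinh(e^y)$. Since $\cosh(x-g)\cosh(x+g)=\cosh^2x+\sinh^2g$,
\[
p(x,y)\;\propto\;\frac{e^{y/2}\cosh x}{\cosh^2x+e^{2y}}
=\frac{e^{y/2}}{2\cosh g(y)}\Bigl[\sech(x-g(y))+\sech(x+g(y))\Bigr].
\]
For every $y$, the integral of the bracket over $x$ is $2\pi$. Hence \eqref{eq:bwd} holds with $g_1=g$, $g_2=-g$, $b_1=b_2=\frac12$ and $p_{\tilde\epsilon}(z)=\pi^{-1}\sech z$.

As $C=1$, the only possible constant weight is $1$. The resulting coefficients are derivatives of $\nu(y-f(x))$, where $\nu=\log p_\epsilon$. Evaluate them at $x>0$ and $y=f(x)$, and write $t=\tanh x$ and $s=1-t^2$. At this point
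\[
(\nu',\nu'',\nu''')=(-\tfrac12,-1,0),\qquad (f',f'',f''')=(t,s,-2st),\qquad (\xi'',\xi''')=(-\tfrac s2,st),
\]
and therefore
\begin{align*}
U&=-\nu''f'=t, & V&=\nu''(f')^2-\nu'f''=\tfrac s2-t^2,\\
G&=\nu'''(f')^2-\nu''f''=s, & H&=-\nu'''(f')^3+3\nu''f'f''-\nu'f'''=-4st.
\end{align*}
The right side of \eqref{eq:ode} is $3st+s^2/(2t)$. The left side is $st+s^2/(2t)$, or $st-s/(8t)$ if $G/H$ is used. Both values are smaller than the right side, because $s,t>0$.
\end{proof}

In this example $q_1/q=\frac12\bigl(1+\tanh x\,\tanh g(y)\bigr)$, which depends on both variables. Theorem~\ref{thm:main} applies because \eqref{eq:coef} keeps this factor.

\section{ANM-MM Identifiability by Dimension Counting}\label{sec:count}

The purpose of the equations in \citep{hu} is to argue that backward models are rare. Under \eqref{eq:block}, the backward model enters them only through finitely many constants. In general it enters through the functions $q_k/q$, so Theorem~\ref{thm:main} alone does not establish rarity. The following result needs only finitely many constants, whether or not \eqref{eq:block} holds, at the price of a higher order. In this section all densities and mechanisms are smooth on $\mathbb R$.

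\begin{thrm}\label{thm:count}
Suppose that $X$ and $Y$ follow an ANM-MM from $X$ to $Y$ and admit a backward ANM-MM with $\tilde C$ mechanisms. Put $n=2\tilde C-1$. For every $y$ there are $\tilde C$ linearly independent real arrays $(\lambda_{ij})_{i,j\ge0,\ i+j\le n}$, for each of which $(p_X,p_\epsilon,f,p_\theta)$ satisfies the ODE
\begin{equation}\label{eq:linear}
\sum_{i+j\le n}\lambda_{ij}\,\frac{d^i}{dx^i}\Bigl[p_X(x)\sum_{c=1}^Ca_c\,p_\epsilon^{(j)}(y-f_c(x))\Bigr]=0,\qquad x\in\mathbb R.
\end{equation}
\end{thrm}

\begin{proof}
Fix $y$. By \eqref{eq:fwd}, the function of $x$ multiplying $\lambda_{ij}$ is $\partial_x^i\partial_y^jp(x,y)$. There are $\frac12(n+1)(n+2)=2\tilde C^2+\tilde C$ of these functions. By \eqref{eq:bwd} and the chain rule, all of them lie in the span of the $2\tilde C^2$ functions
\[
x\mapsto p_{\tilde\epsilon}^{(m)}(x-g_k(y)),\qquad 0\le m\le n,\quad 1\le k\le\tilde C.
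\]
Hence they satisfy at least $\tilde C$ independent linear relations.
\end{proof}

For $\tilde C=1$ the relation is $\lambda_{00}p+\lambda_{10}\partial_xp+\lambda_{01}\partial_yp=0$. Dividing by $p$ and differentiating once and twice in $x$ shows that the nonzero vector $(\lambda_{10},\lambda_{01})$ is in the kernel of the left side of \eqref{eq:matrix}, so we recover \eqref{eq:det}. Obtaining a differential equation by counting derivatives is a classical device from the theory of D-finite functions \citep{lipshitz}. Differential relations also appear in the study of identifiability of infinite mixtures \citep{le}.

Theorem~\ref{thm:count} gives a precise meaning to the claim of \citep{hu} that the direction is identifiable in most cases.

\begin{coro}\label{cor:generic}
Fix $\tilde C$, $p_\theta$, a real-analytic $p_\epsilon$, and smooth $f_1,\dots,f_C$ that are not all constant. There are points $x_0,\dots,x_n$, an integer $M$ and a Lebesgue null set $Z\subset\mathbb R^{M+1}$ with the following property. If a smooth cause density $p_X$ admits a smooth backward ANM-MM with $\tilde C$ mechanisms, then
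\[
\bigl(p_X(x_l),p_X'(x_l),\dots,p_X^{(M)}(x_l)\bigr)\in Z\qquad\text{for some }l.
\]
\end{coro}

The proof is in Supplementary~\ref{app:generic}. Apart from positivity of the values, the derivatives of a smooth density up to order $M$ can be prescribed freely at finitely many points. Thus almost every such prescription at $x_0,\dots,x_n$ excludes all smooth backward models with $\tilde C$ mechanisms.

\section{Conclusion}\label{sec:concl}

The identifiability equations of an ANM-MM follow from Bayes' rule and one vanishing determinant, for any numbers of forward and backward mechanisms. They coincide with the equations of \citep{hu} whenever the blocks have the form assumed there. That form cannot be taken for granted, but a count of derivatives constrains the forward model without it and gives generic identifiability for analytic noise densities.

\appendix
\section*{Supplementary}

\section{Proof of Corollary 1}\label{app:generic}

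We use the classical fact that finitely many linearly independent real-analytic functions on an interval have a Wronskian that is not identically zero \citep{bostan}. The Fourier argument below is the usual one for translation mixtures \citep{yakowitz}.

\begin{proof}
\textit{Choice of the points.} Say $f_1$ is not constant. It then takes infinitely many values, so we can choose $x_0,\dots,x_n$ in turn with $f_1(x_l)\ne f_c(x_m)$ for all $c$ and all $m<l$.

The functions $q(x_l,\cdot)$ are linearly independent. Indeed, suppose $\sum_l\mu_l\,q(x_l,\cdot)=0$. The Fourier transform of $p_\epsilon$ is nonzero near the origin, so
\[
\sum_{l,c}\mu_l\,a_c\,e^{\mathrm{i}\tau f_c(x_l)}=0\qquad\text{for all small real }\tau.
\]
If $\mu\neq0$, let $l$ be the largest index with $\mu_l\ne0$. The total coefficient of the frequency $f_1(x_l)$ is a positive multiple of $\mu_l$. This is impossible, because exponentials with distinct frequencies are linearly independent on every interval.

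The functions $q(x_l,\cdot)$ are analytic, so we can fix $y_0$ with
\begin{equation}\label{eq:wronski}
\det\bigl[\partial_y^jq(x_l,y_0)\bigr]_{l,j=0}^n\ne0.
\end{equation}
None of these choices involves $p_X$.

\textit{Counting parameters.} Let $p_X$ admit a backward model, and take a nonzero array $\lambda$ from Theorem~\ref{thm:count} at $y_0$. Let $d\le n$ be the largest $i$ for which some $\lambda_{ij}\ne0$. By Leibniz' rule, \eqref{eq:linear} has the form
\[
\sum_{i=0}^dA_i(x;\lambda)\,p_X^{(i)}(x)=0,\qquad A_d(x;\lambda)=\sum_{j=0}^{n-d}\lambda_{dj}\,\partial_y^jq(x,y_0).
\]
The functions $A_i$ are determined by $q$ and $y_0$, and are smooth in $x$ and linear in $\lambda$. By \eqref{eq:wronski}, $A_d(x_l;\lambda)\ne0$ for some $l$.

Put $M=2\tilde C^2+\tilde C+n$. Solve the equation for $p_X^{(d)}$ near $x_l$ and differentiate repeatedly. This expresses $(p_X(x_l),\dots,p_X^{(M)}(x_l))$ as a smooth function $\Phi_{d,l}$ of $(\lambda_{ij})_{i\le d}$ and the $d$ numbers $p_X(x_l),\dots,p_X^{(d-1)}(x_l)$. The map $\Phi_{d,l}$ does not depend on $p_X$. Its domain, given by $A_d(x_l;\lambda)\ne0$, is open in a Euclidean space of dimension at most $M$. Its image in $\mathbb R^{M+1}$ is therefore null. Let $Z$ be the union of these images over $0\le d,l\le n$.
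\end{proof}

\section{Derivation of the Explicit Coefficients}\label{app:coef}

This section serves only for comparison with \citep{hu}. Let $\rho_c,\rho_c',\rho_c'',\rho_c'''$ be $p_\epsilon$ and its derivatives at $y-f_c(x)$. For an expression $h_c$ indexed by $c$, write $\langle h\rangle=q^{-1}\sum_ca_ch_c$. Then
\[
\partial_x\log q=-\langle\rho'f'\rangle,\qquad
\partial_y\log q=\langle\rho'\rangle,\qquad
\partial_x\langle h\rangle=\langle\partial_xh\rangle+\langle h\rangle\langle\rho'f'\rangle .
\]
For $\tilde C=1$, definition \eqref{eq:coef} thus becomes
\begin{align*}
U&=\langle\rho'\rangle\langle\rho'f'\rangle-\langle\rho''f'\rangle,\\
V&=\langle\rho''(f')^2-\rho'f''\rangle-\langle\rho'f'\rangle^2,\\
G&=\langle\rho'''(f')^2-\rho''f''\rangle-\langle\rho'\rangle\langle\rho''(f')^2-\rho'f''\rangle
-2\langle\rho'f'\rangle\langle\rho''f'\rangle+2\langle\rho'\rangle\langle\rho'f'\rangle^2,\\
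H&=\langle-\rho'''(f')^3+3\rho''f'f''-\rho'f'''\rangle
+3\langle\rho'f'\rangle\langle\rho''(f')^2-\rho'f''\rangle-2\langle\rho'f'\rangle^3 .
\end{align*}
Under \eqref{eq:block}, the coefficients of block $k$ are obtained by replacing $a_c$ with $a_c^{(k)}$ throughout, including in $q$. The expressions for $U$ and $V$ are those in the supplementary of \citep{hu}. There, as here, $G$ and $H$ are derived as $\partial_xU$ and $\partial_xV$. The expansions printed there differ from the ones above only by misprinted primes and signs.

\end{document}
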